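\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathscr H}
\newcommand{\QQ}{\mathcal Q}

\begin{document}

\title{\textbf{\Large Wald--Wolfowitz Optimality with Data-Dependent Group Sizes and Costs under a Monotonicity Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We study tests of two simple hypotheses when i.i.d.\ observations arrive in groups of random size. If the sizes are i.i.d.\ and independent of the data, the random sequential probability ratio test (RSPRT) is known to minimize the average cost under both hypotheses, among tests with no larger error probabilities.

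We prove that this remains true when the distribution of the next group size is a fixed function of the current likelihood ratio, under boundedness assumptions and a monotonicity condition on the jumps of the ratio. Under the same conditions the test also minimizes the cost weighted by any non-negative function $h$ of the likelihood ratio such that $h(z)$ is non-decreasing and $h(z)/z$ is non-increasing. No other non-negative weight has this property for all hypotheses and all stopping bounds. For i.i.d.\ sizes we deduce that, among terminating tests with no larger error probabilities, the RSPRT collects the least Shannon information about the hypothesis.

For independent, stochastically non-decreasing sizes that do not depend on the data, we show that tests with narrowing bounds minimize the average number of groups under both hypotheses, among tests that spend their error probabilities no faster.}

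\medskip
{\small\noindent\textbf{Keywords:} Sequential analysis; Group-sequential tests; Wald--Wolfowitz optimality; Optimal stopping; Error spending}

\medskip
{\small\noindent\textbf{Subject Classifications:} 62L10, 62L15, 62F03, 60G40.}

\section{Introduction}

This article deals with exact optimality of sequential tests of two simple hypotheses when the data come in groups of random size. The model is due to \citet{MdS}, who introduced the random sequential probability ratio test (RSPRT). This test takes new groups until the likelihood ratio leaves an interval $(A,B)$.

For one observation per group, \citet{WW} proved that the SPRT minimizes the average sample number under both hypotheses, among tests with no larger error probabilities. \citet{BW} allowed randomization at the bounds, and other proofs were given by \citet{Matthes} and \citet{Lorden}. \citet[Theorem 5.1]{NP} established the same property of the RSPRT for the average cost, when the group sizes are i.i.d.\ and independent of the observations. In all these results the log-likelihood ratio is a random walk. This structure is lost when the size of a group depends on the evidence already collected, as in the sequentially planned tests of \citet{Schmitz}. \citet{Nov} notes that no result of the Wald--Wolfowitz type is known for such tests.

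Criteria other than the sample number have been studied as well. \citet{Irle} showed, for general processes, that an SPRT which stops exactly on its bounds minimizes expectations of convex functions of the final likelihood ratio. For i.i.d.\ observations, with overshoot allowed, \citet{Torg} proved that the SPRT maximizes the Hellinger transform of the stopped data. These two papers and that of \citet{NP} are the closest to ours.

Our main result, Theorem \ref{main}, extends Theorem 5.1 of \citet{NP} in two ways.

First, the distribution of the next group size may depend on the current likelihood ratio $z$. Besides some boundedness, we require that the probabilities of the jumps of $z$, per unit of cost, be monotone in the starting point. This is automatic for i.i.d.\ sizes, and it permits overshoot. The rule that forms the groups is the same for all the tests compared; we do not optimize over it.

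Second, the cost of each group may be multiplied by a weight $h(z)$. One RSPRT is optimal for all weights such that $h(z)$ is non-decreasing and $h(z)/z$ is non-increasing. The weights $1$ and $z$ give the two average costs, and for i.i.d.\ groups the weights $z^s$, $0<s<1$, give Torgersen's result. Theorem \ref{sharp} shows that our class consists of exactly those weights for which the conclusion holds for all hypotheses and all bounds $A<B$.

Like Wald and Wolfowitz, we show that the given test minimizes a Lagrangian function. The usual way to find the multipliers relies on concavity of the value function, which can fail in our setting. We obtain them instead from a series of iterates of a linear operator that preserves the two monotonicity properties of $h$.

The same device gives a result for sizes that are not identically distributed, where \citet{NP} minimize the cost under one hypothesis only. For stochastically non-decreasing sizes, Theorem \ref{spend} shows that a test with narrowing bounds minimizes the average number of groups under both hypotheses. The class of competitors is smaller here: they must respect the error spending of the test, in the sense of \citet{LD}. In related work, \citet{Weiss} showed that each test is dominated by some test with time-dependent bounds, and \citet{TF} maximized power under given type I error spending.

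Section \ref{s2} describes the model. Section \ref{s3} reduces optimality to a system of inequalities. Section \ref{s4} treats non-identically distributed sizes. Section \ref{s5} contains the main theorem, its sharpness and its consequences. The longer proofs are in Appendix A.

\section{Notation and Assumptions}\label{s2}

Under $H_i$, $i=0,1$, an observation has density $f_i$ with respect to a $\sigma$-finite measure $\mu$. The two distributions are distinct, so that
$$\varrho=\int\sqrt{f_0f_1}\,d\mu<1.$$
They need not be mutually absolutely continuous. We write $Z_m\in[0,\infty]$ for the likelihood ratio $\prod f_1/\prod f_0$ of $m$ independent observations, with $Z_0=1$.

Let $\nu_k\in\{0,1,2,\dots\}$ be the size of the $k$-th group. Let $\mathscr A_k$ be the $\sigma$-algebra generated by the sizes and contents of the first $k$ groups, and let $z_k$ be the likelihood ratio of the observations in these groups, with $z_0=1$. We assume that
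$$P_i(\nu_k=m\mid\mathscr A_{k-1})=p_k(m|z_{k-1}),\qquad i=0,1,$$
with known Borel functions $p_k(m|\cdot)$. Given $\mathscr A_{k-1}$ and $\nu_k$, the observations of the $k$-th group are i.i.d.\ with density $f_i$. The model of \citet{NP} is the case where $p_k(m|z)$ does not depend on $z$. The factors $p_k$ are the same under both hypotheses, so for $\mathscr A_k$-measurable $Y\ge0$,
\begin{equation}\label{cm}
E_0z_kY=E_1YI_{\{z_k<\infty\}}.
\end{equation}

We fix a Borel set $S\subset(0,\infty)$ containing $1$ and put $\bar S=S\cup\{0,\infty\}$. We require that $zZ_m\in\bar S$ almost surely under both hypotheses, for all $z\in S$ and all $m$. One can always take $S=(0,\infty)$; a smaller set is useful for lattice data. Unless stated otherwise, a function on $S$ is given the value $0$ at $z=0$. For Borel $V\ge0$ let
$$\QQ_kV(z)=\sum_mp_k(m|z)E_0V(zZ_m),$$
so that $E_0(V(z_k)\mid\mathscr A_{k-1})=\QQ_kV(z_{k-1})$.

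A \emph{test} $(\psi,\phi)$ consists of $\mathscr A_k$-measurable variables $\psi_k,\phi_k\in[0,1]$, $k\ge1$. They are the conditional probabilities of stopping at stage $k$, and of rejecting $H_0$ on stopping there. The first group is always taken. Put
$$t_k^\psi=\prod_{j=1}^{k-1}(1-\psi_j),\qquad s_k^\psi=t_k^\psi\psi_k.$$
The number $\tau_\psi$ of groups taken satisfies $P_i(\tau_\psi\ge k)=E_it_k^\psi$. We do not require $\tau_\psi$ to be finite. The error probabilities at stage $k$ are
$$\alpha_k(\psi,\phi)=E_0s_k^\psi\phi_k,\qquad\beta_k(\psi,\phi)=E_1s_k^\psi(1-\phi_k),$$
and their sums over $k$ are denoted by $\alpha(\psi,\phi)$ and $\beta(\psi,\phi)$.

We say that a test \emph{has bounds} $0<A_k<B_k<\infty$ \emph{at stage} $k$ if
\begin{equation}\label{bounds}
I_{\{A_k<z_k<B_k\}}\le1-\psi_k\le I_{\{A_k\le z_k\le B_k\}},\qquad\phi_k=I_{\{z_k\ge B_k\}}.
\end{equation}
An \emph{RSPRT} is a test with the same bounds $A<B$ at all stages. Thus any randomization at the bounds is allowed.

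A group of size $m$ costs $c(m)\ge0$. We assume that $\bar c_k(z)=\sum_mc(m)p_k(m|z)$ is positive and finite. The average cost under $H_i$ is
$$K_i(\psi)=\sum_{k\ge1}E_it_k^\psi\bar c_k(z_{k-1}).$$
For a Borel function $h:(0,\infty)\to[0,\infty)$ we define the \emph{weighted cost}
$$K(\psi;h)=\sum_{k\ge1}E_0t_k^\psi\bar c_k(z_{k-1})h(z_{k-1}).$$
Let $h_0(z)=1$ and $h_1(z)=z$ for $z>0$. By \eqref{cm},
\begin{equation}\label{Ki}
K_i(\psi)\ge K(\psi;h_i),\qquad i=0,1,
\end{equation}
and this holds term by term. Equality holds if the test never continues from $z_k\in\{0,\infty\}$, in particular for an RSPRT.

Finally, for $D\subset(0,\infty)$ let
$$\HH(D)=\{h:D\to[0,\infty):\ h(z)\text{ is non-decreasing and }h(z)/z\text{ is non-increasing}\},$$
and let $\HH=\HH((0,\infty))$. In interpolation theory such functions are called quasi-concave. The class $\HH$ contains all non-negative concave functions, and also non-concave ones such as $\max\{1,z\}$. If $h\in\HH$, then $h(z)\ge h(y)\min\{1,z/y\}$ for all $y,z>0$. So either $h\equiv0$ or $h$ is positive on $(0,\infty)$.

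\section{Reduction to a system of inequalities}\label{s3}

The first lemma is the standard verification argument of optimal stopping, with multipliers that may depend on the stage.

\begin{lemma}\label{verif}
Let $V_1,\dots,V_{N+1}$ be bounded non-negative Borel functions on $S$. For $k\le N$, let $\gamma_k\ge0$ be a Borel function on $S$, and let $\lambda_{0k},\lambda_{1k}\ge0$ and $0<A_k<B_k<\infty$. Suppose that for all $k\le N$ and $z\in S$:
\begin{itemize}
\item[(i)] $V_k(z)\le\min\{\lambda_{0k},\lambda_{1k}z\}$, with $V_k(z)=\lambda_{1k}z$ if $z\le A_k$ and $V_k(z)=\lambda_{0k}$ if $z\ge B_k$;
\item[(ii)] $V_k(z)\le\gamma_k(z)+\QQ_{k+1}V_{k+1}(z)$, with equality if $A_k\le z\le B_k$.
\end{itemize}
Then for every test
\begin{multline}\label{lagr}
\sum_{k=1}^N\Big(E_0t^\psi_{k+1}\gamma_k(z_k)+\lambda_{0k}\alpha_k(\psi,\phi)+\lambda_{1k}\beta_k(\psi,\phi)\Big)\\
+E_0t^\psi_{N+1}V_{N+1}(z_{N+1})\ge E_0V_1(z_1).
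\end{multline}
Equality holds if the test has bounds $A_k,B_k$ at each stage $k\le N$.
\end{lemma}

To solve (i) and (ii) for prescribed bounds we use the following operator. Let $A<B$ be points of $S$, and let $J=S\cap[A,B]$. For a function $v$ defined at least on $J$, put
\begin{equation}\label{Pi}
\Pi v(z)=\begin{cases}zv(A)/A,&z<A,\\ v(z),&z\in J,\\ v(B),&z>B.\end{cases}
\end{equation}
The operator $\Pi$ is linear and preserves order.

\begin{lemma}\label{cut}
(a) If $v\in\HH(J)$, then $\Pi v\in\HH(S)$ and $\Pi v(z)\le\min\{v(B),zv(A)/A\}$ on $S$.

(b) If $v\in\HH(S)$, then $\Pi v(z)=\min\{v(z),v(B),zv(A)/A\}$ on $S$.
\end{lemma}

\begin{proof}
(a) The function $\Pi v$ has both monotonicity properties on each of the sets $S\cap(0,A]$, $J$ and $S\cap[B,\infty)$. These sets overlap at $A$ and $B$, so $\Pi v\in\HH(S)$. The bound follows because $\Pi v(z)$ is constant for $z\ge B$ and $\Pi v(z)/z$ is constant for $z\le A$.

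(b) The monotonicity properties of $v$ give $\Pi v\le v$. Together with (a), this shows that $\Pi v$ does not exceed the minimum. At each point it equals one of the three terms.
\end{proof}

By (b), if the multipliers are chosen as $\lambda_0=v(B)$ and $\lambda_1=v(A)/A$, the minimum in the equation of optimal stopping becomes a linear operation on $\HH(S)$. Both optimality theorems rest on this fact.

\section{Optimal tests for non-identically distributed group sizes}\label{s4}

In this section $S=(0,\infty)$ and $p_k(m|z)=p_k(m)$. Thus the sizes are independent and do not depend on the data, and the mean costs $\bar c_k$ are constants.

\begin{theorem}\label{spend}
Let the sequence $\nu_2,\nu_3,\dots$ be stochastically non-decreasing. Let $(\psi,\phi)$ have bounds $A_k,B_k$ at the stages $k\le N$, where
$$A_1\le\dots\le A_N<B_N\le\dots\le B_1.$$
Let $(\psi',\phi')$ be any test such that, for all $k\le N$,
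\begin{equation}\label{cum}
\sum_{j\le k}\alpha_j(\psi',\phi')\le\sum_{j\le k}\alpha_j(\psi,\phi),\qquad
\sum_{j\le k}\beta_j(\psi',\phi')\le\sum_{j\le k}\beta_j(\psi,\phi).
\end{equation}
Then for all $w_1\ge\dots\ge w_N\ge0$ and every concave $h\in\HH$,
\begin{equation}\label{wsum}
\sum_{k=1}^Nw_kE_0t_{k+1}^\psi h(z_k)\le\sum_{k=1}^Nw_kE_0t_{k+1}^{\psi'}h(z_k).
\end{equation}
In particular,
\begin{equation}\label{wtail}
\sum_{k=1}^Nw_kP_i(\tau_\psi>k)\le\sum_{k=1}^Nw_kP_i(\tau_{\psi'}>k),\qquad i=0,1.
\end{equation}
If $\nu_2,\nu_3,\dots$ are identically distributed, \eqref{wsum} holds for every $h\in\HH$.
\end{theorem}

Since $K_i(\psi)=\bar c_1+\sum_{k\ge1}\bar c_{k+1}P_i(\tau_\psi>k)$, the choices $w_k=1$ and $w_k=\bar c_{k+1}$ give the following.

\begin{corollary}\label{spendcor}
Suppose that the assumptions of Theorem \ref{spend} hold either for all $N$, or for some $N$ with $\psi_{N+1}\equiv1$. Then $E_i\tau_\psi\le E_i\tau_{\psi'}$ for $i=0,1$. If also $\bar c_2\ge\bar c_3\ge\cdots$, then $K_i(\psi)\le K_i(\psi')$ for $i=0,1$.
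\end{corollary}

The corollary covers truncated RSPRTs, and triangular tests whose lower bound rises while the upper bound falls.

\begin{remark}
Condition \eqref{cum} cannot be replaced by a comparison of the total error probabilities. Let $\nu_1$ and $\nu_2$ be $0$ or $1$ with equal probabilities, and let $\nu_k=1$ for $k\ge3$. Let the observations be uniform on $[0,1]$ under $H_0$ and on $[0,1/2]$ under $H_1$. The RSPRT with $A=1/2$ and $B=3/2$ stops at the first observation. It has $\alpha=1/2$, $\beta=0$ and $E_0\tau_\psi=7/4$.

Change it on the event $\nu_1=0$ in two ways. Reject at stage 1 with probability $1/5$. If stage 2 is reached and $z_2=2$, take the third group, and reject if $z_3=4$ and accept otherwise. Given $\nu_1=0$, the rejection probability under $H_0$ is $\frac15+\frac45\cdot\frac38=\frac12$. So $\alpha$ and $\beta$ are unchanged, while the average number of groups under $H_0$ falls to $1+\frac12\cdot\frac45\cdot\frac74=\frac{17}{10}$.
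\end{remark}

\section{Optimality of the random sequential probability ratio test}\label{s5}

\subsection{Data-dependent group sizes and weighted costs}

We now let the sizes depend on the data, by a rule that is the same at every stage: $p_k(m|z)=p(m|z)$. We write $\bar c$ and $\QQ$ for $\bar c_k$ and $\QQ_k$. Under $H_i$ the sequence $z_k$ is a Markov chain, with transition probabilities
$$Q_i(z,D)=\sum_mp(m|z)P_i(zZ_m\in D),\qquad z\in S.$$
We use two conditions.

\medskip\noindent{\bf Condition $\mathfrak B$.} $\inf_S\bar c>0$, $\ \sup_S\bar c<\infty$ and $\sup_{z\in S}p(0|z)<1$.

\medskip\noindent{\bf Condition $\mathfrak M$.} For $i=0,1$, all $z<z'$ in $S$ and all $y\in(0,\infty)$,
\begin{align}
\frac{Q_i(z',[0,y])}{\bar c(z')}&\le\frac{Q_i(z,[0,y])}{\bar c(z)}&&\text{if }y<z,\label{down}\\
\frac{Q_i(z,[y,\infty])}{\bar c(z)}&\le\frac{Q_i(z',[y,\infty])}{\bar c(z')}&&\text{if }y>z'.\label{up}
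\end{align}

In words, the chance per unit of cost of crossing a level with one group is no larger from farther away. This is the usual condition of stochastic monotonicity for a jump process with rates $Q_i(z,\cdot)/\bar c(z)$; see \citet{KK}.

If the sizes are i.i.d., independent of the data and not identically zero, both conditions hold with $S=(0,\infty)$. Indeed, $\bar c$ and $p(m|z)$ are then constant in $z$, and $zZ_m$ is non-decreasing in $z$. Hence the next theorem contains Theorem 5.1 of \citet{NP}.

\begin{theorem}\label{main}
Assume Conditions $\mathfrak B$ and $\mathfrak M$, and let $(\psi,\phi)$ be an RSPRT with bounds $A<B$ in $S$. Then $E_i\tau_\psi<\infty$ for $i=0,1$. For every $h\in\HH$ with $h\not\equiv0$, the cost $K(\psi;h)$ is finite, and there are $\lambda_0,\lambda_1>0$ such that every test $(\psi',\phi')$ satisfies
\begin{equation}\label{mainineq}
K(\psi';h)-K(\psi;h)\ge\lambda_0\big(\alpha(\psi,\phi)-\alpha(\psi',\phi')\big)+\lambda_1\big(\beta(\psi,\phi)-\beta(\psi',\phi')\big).
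\end{equation}
Consequently, if
\begin{equation}\label{err}
\alpha(\psi',\phi')\le\alpha(\psi,\phi)\quad\text{and}\quad\beta(\psi',\phi')\le\beta(\psi,\phi),
\end{equation}
then, for all such $h$,
\begin{equation}\label{concl}
K_0(\psi)\le K_0(\psi'),\qquad K_1(\psi)\le K_1(\psi'),\qquad K(\psi;h)\le K(\psi';h).
\end{equation}
A strict inequality in \eqref{err} makes all the inequalities in \eqref{concl} strict.
\end{theorem}

\begin{remark}
Give $H_1$ a prior probability $\pi\in(0,1)$. Multiply the cost of each group by $g(x)\ge0$, where $x$ is the posterior probability of $H_1$ before the group is taken and $g(0)=g(1)=0$. The Bayesian average cost is then $K(\psi;h)$, where $h(z)=(1-\pi)g(x)/(1-x)$ and $h(z)/z=\pi g(x)/x$. So the theorem applies when $g(x)/(1-x)$ is non-decreasing and $g(x)/x$ is non-increasing on $(0,1)$. Examples are the posterior entropy and $g(x)=\min\{x,1-x\}$. The latter measures the cost incurred while the more probable hypothesis is the false one.
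\end{remark}

Here are two families of data-dependent designs covered by the theorem.

\begin{example}
Let the observations be Bernoulli, with success probability $q\in(0,1/2)$ under $H_0$ and $1-q$ under $H_1$. Put $\ell=(1-q)/q$ and $S=\{\ell^j:j\in\mathbb Z\}$. At $z=\ell^j$, take a group of size $m(j)\ge1$, where $m$ is any integer-valued function with $|m(j+1)-m(j)|\le1$. Let $c\equiv1$.

The next value of the exponent is $j+U_{m(j)}$, where $U$ is a random walk with steps $\pm1$. On every path, $j+U_{m(j)}\le j+1+U_{m(j+1)}$. This gives Condition $\mathfrak M$, and Condition $\mathfrak B$ is clear. So the RSPRT minimizes the average number of groups under both hypotheses.
\end{example}

\begin{example}
Let the observations be $N(\theta_i,1)$, and let the sizes lie in $\{1,\dots,M\}$, with $p(m|z)>0$ and arbitrary costs $c(m)>0$. Condition $\mathfrak B$ holds with $S=(0,\infty)$. With $\Phi$ the standard normal distribution function, put
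$$\sigma_m=|\theta_1-\theta_0|\sqrt m,\qquad\kappa_m=\frac{\Phi'(\sigma_m/2)}{\sigma_m\Phi(\sigma_m/2)}.$$
Condition $\mathfrak M$ holds if each function $x\mapsto\log\big(p(m|e^x)/\bar c(e^x)\big)$ is Lipschitz with constant $\kappa_m$. Indeed,
$$\frac{Q_i(e^x,[0,e^u])}{\bar c(e^x)}=\sum_m\frac{p(m|e^x)}{\bar c(e^x)}\,\Phi\Big(\frac{u-x}{\sigma_m}+(-1)^i\frac{\sigma_m}2\Big).$$
For $x>u$ the argument of $\Phi$ is at most $\sigma_m/2$. Since $\Phi'/\Phi$ is decreasing, the last factor has logarithmic derivative at most $-\kappa_m$ in $x$. So each term is non-increasing in $x$, which gives \eqref{down}. The proof of \eqref{up} is symmetric.

For small $\sigma_m$, the constant $\kappa_m$ is close to $\sqrt{2/\pi}/\sigma_m$. Thus $p(m|z)/\bar c(z)$ may change by a constant factor over one standard deviation of the log-likelihood ratio of the group.
\end{example}

\subsection{Sharpness of the class of weights}

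\begin{theorem}\label{sharp}
Let $h:(0,\infty)\to[0,\infty)$ be a Borel function not in $\HH$. Take one observation per group and $c\equiv1$. Then there are distributions $f_0,f_1$ on four points, an RSPRT $(\psi,\phi)$, and a test $(\psi',\phi')$ that terminates under both hypotheses, such that \eqref{err} holds and $K(\psi';h)<K(\psi;h)$.
\end{theorem}

Thus, for i.i.d.\ sizes, all RSPRTs minimize $K(\cdot\,;h)$ for all pairs of hypotheses if and only if $h\in\HH$. As in Theorem 5.1 of \citet{NP}, the bounds are not required to enclose $1$.

\begin{remark}\label{noM}
We do not claim that Condition $\mathfrak M$ is necessary, but it cannot be omitted. After the proof of Theorem \ref{sharp} we give a design that satisfies Condition $\mathfrak B$, in which an RSPRT is strictly improved in both $K_0$ and $K_1$ by a test satisfying \eqref{err}.
\end{remark}

\subsection{Information in the stopped data}

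Let $f$ be convex and twice continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$. If $\psi$ terminates under both hypotheses, the $f$-divergence between the two distributions of the stopped data is
$$D_f(\psi)=\sum_{k\ge1}\Big(E_0s_k^\psi f(z_k)+f'(\infty)E_1s_k^\psi I_{\{z_k=\infty\}}\Big).$$
In this formula $f(0)$ means $f(0+)$, and $0\cdot\infty=0$.

\begin{corollary}\label{div}
Let the sizes be i.i.d., independent of the data and not identically zero. Suppose that $z^2f''(z)$ belongs to $\HH$. Then every RSPRT $(\psi,\phi)$ satisfies $D_f(\psi)\le D_f(\psi')$ for all tests $(\psi',\phi')$ that terminate under both hypotheses and satisfy \eqref{err}.
\end{corollary}

When $z^2f''(z)$ is a multiple of $z^s$, $0<s<1$, this is the result of \citet{Torg} on Hellinger transforms. The Shannon information between the hypothesis and the stopped data, for a prior probability $\pi\in(0,1)$, corresponds to
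$$f(z)=\pi z\log z-(1-\pi+\pi z)\log(1-\pi+\pi z),\qquad z^2f''(z)=\frac{\pi(1-\pi)z}{1-\pi+\pi z}.$$
The last function is in $\HH$, so the RSPRT minimizes this information for all priors at once. This function is bounded and non-constant, and hence is not a positive mixture of powers $z^s$.

\appendix
\section{Appendix}

We omit the superscript $\psi$ when only one test is involved.

\subsection*{Proof of Lemma \ref{verif}}

We have $t_k=s_k\phi_k+s_k(1-\phi_k)+t_{k+1}$. Conditions (i) and (ii) hold trivially at $z=0$. Hence, $P_0$-almost surely,
\begin{equation}\label{step}
t_kV_k(z_k)\le\lambda_{0k}s_k\phi_k+\lambda_{1k}s_k(1-\phi_k)z_k+t_{k+1}\big(\gamma_k(z_k)+\QQ_{k+1}V_{k+1}(z_k)\big).
\end{equation}
By \eqref{cm}, $E_0s_k(1-\phi_k)z_k\le\beta_k$. Since $t_{k+1}$ is $\mathscr A_k$-measurable, taking expectations gives
$$E_0t_kV_k(z_k)-E_0t_{k+1}V_{k+1}(z_{k+1})\le\lambda_{0k}\alpha_k+\lambda_{1k}\beta_k+E_0t_{k+1}\gamma_k(z_k).$$
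Summing over $k\le N$ yields \eqref{lagr}.

Suppose now that \eqref{bounds} holds. Then $s_k\phi_k>0$ implies $z_k\ge B_k$, while $s_k(1-\phi_k)>0$ implies $z_k\le A_k$, and $t_{k+1}>0$ implies $z_k\in[A_k,B_k]$. So \eqref{step} is an equality. Also $E_0s_k(1-\phi_k)z_k=\beta_k$, because the test does not accept at $z_k=\infty$. Therefore \eqref{lagr} is an equality. $\Box$

\subsection*{Proof of Theorem \ref{spend}}

Let $\Pi_k$ be the operator \eqref{Pi} for the bounds $A_k,B_k$. Put $V_{N+1}=0$ and, for $k=N,\dots,1$,
$$W_k=w_kh+\QQ_{k+1}V_{k+1},\qquad V_k=\Pi_kW_k,$$
$$\lambda_{0k}=W_k(B_k),\qquad\lambda_{1k}=W_k(A_k)/A_k.$$
The function $\QQ_{k+1}V$ is a mixture of the functions $z\mapsto V(zx)$, $x\ge0$. So it belongs to $\HH$ if $V\in\HH$ is bounded, and it is concave if $V$ is also concave. By Lemma \ref{cut} and induction, $W_k$ and $V_k$ belong to $\HH$, and $V_k$ is bounded. They are concave if $h$ is concave. The same lemma gives (i) and (ii) of Lemma \ref{verif} with $\gamma_k=w_kh$.

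We claim that
\begin{equation}\label{Qmon}
\QQ_{k+1}V_{k+1}\ge\QQ_{k+2}V_{k+1},\qquad1\le k<N.
\end{equation}
For identically distributed sizes this is an equality. Otherwise $h$ is concave, and $V_{k+1}$ is concave and non-decreasing on $[0,\infty)$. Under $P_0$, the ratio $Z_{m+1}$ is $Z_m$ times an independent factor of mean at most $1$. By Jensen's inequality, $E_0V_{k+1}(zZ_m)$ is non-increasing in $m$. Now \eqref{Qmon} follows from the stochastic ordering of the sizes.

Next we show, by backward induction, that $V_k\ge V_{k+1}$. This is clear for $k=N$. If $k<N$ and $V_{k+1}\ge V_{k+2}$, then \eqref{Qmon} and $w_k\ge w_{k+1}$ give $W_k\ge W_{k+1}$. Hence
$$V_k\ge\Pi_kW_{k+1}\ge\Pi_{k+1}\Pi_kW_{k+1}=\Pi_{k+1}W_{k+1}=V_{k+1}.$$
The second inequality comes from Lemma \ref{cut}(b). The equality after it holds because $[A_{k+1},B_{k+1}]\subset[A_k,B_k]$.

We have $\lambda_{0k}=V_k(B_1)$ and $\lambda_{1k}=V_k(A_1)/A_1$, so both sequences of multipliers are non-increasing. Write $\alpha_k'=\alpha_k(\psi',\phi')$, $\alpha_k=\alpha_k(\psi,\phi)$ and $\lambda_{0,N+1}=0$. Summation by parts and \eqref{cum} give
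$$\sum_{k=1}^N\lambda_{0k}(\alpha_k-\alpha_k')=\sum_{k=1}^N(\lambda_{0k}-\lambda_{0,k+1})\sum_{j\le k}(\alpha_j-\alpha'_j)\ge0.$$
The same holds for the type II errors. Subtracting the equality \eqref{lagr} for $(\psi,\phi)$ from the inequality \eqref{lagr} for $(\psi',\phi')$, we obtain \eqref{wsum}.

Finally, $E_0t_{k+1}h_i(z_k)\le P_i(\tau>k)$ for every test, with equality for $\psi$ when $k\le N$. So \eqref{wtail} follows on taking $h=h_i$. $\Box$

\subsection*{Proof of Theorem \ref{main}}

Call $U\subset\bar S$ an \emph{upper set} if, together with any point, it contains all larger points of $\bar S$. A \emph{lower set} is the complement in $\bar S$ of an upper set. Such sets are traces of intervals on $\bar S$. By monotone limits in $y$, \eqref{down} extends from $[0,y]$ to every lower set not containing $z$. Likewise, \eqref{up} extends to every upper set not containing $z'$.

We start with the standard device of uniformization. Put $\varepsilon=\frac12\inf_S\bar c$ and, with $\delta_z$ the unit mass at $z$,
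$$R_i(z,\cdot)=\Big(1-\frac\varepsilon{\bar c(z)}\Big)\delta_z+\frac\varepsilon{\bar c(z)}Q_i(z,\cdot),\qquad z\in S.$$

\begin{lemma}\label{mono}
If $u$ is bounded and non-decreasing on $\bar S$, then $\int u(y)R_i(z,dy)$ is non-decreasing in $z\in S$, for $i=0,1$.
\end{lemma}

\begin{proof}
By integration over the level sets of $u$, it suffices to show that $R_i(z,U)\le R_i(z',U)$ for $z<z'$ and every upper set $U$. If $z'\notin U$, this is \eqref{up} for $U$. If $z\in U$, it is \eqref{down} for the complement of $U$. In the remaining case $z\notin U$ and $z'\in U$, so $R_i(z,U)\le\frac12\le R_i(z',U)$.
\end{proof}

Let $J$ and $\Pi$ correspond to the bounds $A,B$. For a bounded Borel function $v\ge0$ on $J$, define
$$Tv(z)=\Big(1-\frac\varepsilon{\bar c(z)}\Big)v(z)+\frac\varepsilon{\bar c(z)}\QQ\Pi v(z),\qquad z\in J.$$
The operator $T$ is additive, positively homogeneous and order preserving.

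For $v\in\HH(J)$ we define two functions on $\bar S$. On $S$, let $u_0(y)=\Pi v(y)$ and $u_1(y)=\Pi v(y)/y$. At the end points, let
$$u_0(0)=0,\quad u_0(\infty)=v(B),\qquad u_1(0)=v(A)/A,\quad u_1(\infty)=0.$$
By Lemma \ref{cut}(a), both functions are bounded, $u_0$ is non-decreasing and $u_1$ is non-increasing. A change of measure gives $E_0u_0(zZ_m)=zE_1u_1(zZ_m)$. Hence, for $z\in S$,
\begin{equation}\label{two}
\QQ\Pi v(z)=\int u_0(y)Q_0(z,dy),\qquad\frac{\QQ\Pi v(z)}z=\int u_1(y)Q_1(z,dy).
\end{equation}

We also need a bound for $\chi(z)=\sqrt z$. Put $r=1-(1-\varrho)(1-\sup_{z\in S}p(0|z))$, so that $r<1$. Then
\begin{equation}\label{hell}
\QQ\chi(z)=\chi(z)\sum_mp(m|z)\varrho^m\le r\chi(z),\qquad z\in S.
\end{equation}

\begin{lemma}\label{series}
For every $h\in\HH$ there is $v\in\HH(J)$ such that $v\ge\varepsilon h$ and
\begin{equation}\label{fix}
v(z)=\bar c(z)h(z)+\QQ\Pi v(z),\qquad z\in J.
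\end{equation}
\end{lemma}

\begin{proof}
For any $v\in\HH(J)$, \eqref{two} gives
$$Tv(z)=\int u_0(y)R_0(z,dy),\qquad\frac{Tv(z)}z=\int u_1(y)R_1(z,dy).$$
Lemma \ref{mono}, applied to $u_0$ and to $-u_1$, shows that $T$ maps $\HH(J)$ into itself.

Since $\chi\in\HH$, Lemma \ref{cut}(b) gives $\Pi\chi\le\chi$. By \eqref{hell}, $T\chi\le r_1\chi$ on $J$, where $r_1=1-\varepsilon(1-r)/\sup_S\bar c<1$. Also $h\le h(B)A^{-1/2}\chi$ on $J$. Therefore the series
$$v=\varepsilon\sum_{j=0}^\infty T^jh$$
converges uniformly on $J$. Its sum belongs to $\HH(J)$ and satisfies $v=\varepsilon h+Tv\ge\varepsilon h$. Inserting the definition of $T$ into $v=\varepsilon h+Tv$ and multiplying by $\bar c/\varepsilon$, we get \eqref{fix}.
\end{proof}

We can now prove the theorem. Let $h\in\HH$, $h\not\equiv0$. Take $v$ from Lemma \ref{series}, with its functions $u_0,u_1$, and put
$$V=\Pi v,\qquad\lambda_0=v(B),\qquad\lambda_1=v(A)/A.$$
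The multipliers are positive because $v\ge\varepsilon h>0$. We check the assumptions of Lemma \ref{verif} with $V_k=V$, $\gamma_k=\bar ch$ and $\lambda_{ik}=\lambda_i$. Condition (i) follows from \eqref{Pi} and Lemma \ref{cut}(a). On $J$, condition (ii) holds with equality by \eqref{fix}.

Let $z\in S$, $z>B$. The function $\lambda_0-u_0$ is non-negative and non-increasing, and it vanishes at $B$. So for $x>0$ the set $\{\lambda_0-u_0>x\}$ is a lower set not containing $B$. Apply \eqref{down} to this set and the points $B<z$, and integrate over $x$. In view of \eqref{two} and \eqref{fix}, this gives
$$\frac{\lambda_0-\QQ V(z)}{\bar c(z)}\le\frac{\lambda_0-\QQ V(B)}{\bar c(B)}=h(B)\le h(z).$$
As $V(z)=\lambda_0$, this is (ii).

Let $z\in S$, $z<A$. The function $\lambda_1-u_1$ is non-negative and non-decreasing, and it vanishes at $A$. So for $x>0$ the set $\{\lambda_1-u_1>x\}$ is an upper set not containing $A$. In the same way, \eqref{up} for the points $z<A$ gives
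$$\frac{\lambda_1-\QQ V(z)/z}{\bar c(z)}\le\frac{\lambda_1-\QQ V(A)/A}{\bar c(A)}=\frac{h(A)}A\le\frac{h(z)}z.$$
As $V(z)=\lambda_1z$, this is again (ii).

Thus \eqref{lagr} holds for every $N$. By (i), $V\le\sqrt{\lambda_0\lambda_1}\,\chi$. So, for any test, \eqref{hell} gives
$$E_0t_{N+1}V(z_{N+1})\le\sqrt{\lambda_0\lambda_1}\,r^{N+1}\to0.$$
Letting $N\to\infty$ and adding the weighted cost of the first group, we obtain
$$K(\psi';h)+\lambda_0\alpha(\psi',\phi')+\lambda_1\beta(\psi',\phi')\ge\bar c(1)h(1)+E_0V(z_1)$$
for every test, with equality for $(\psi,\phi)$. The right-hand side is finite. This proves that $K(\psi;h)<\infty$ and that \eqref{mainineq} holds.

By \eqref{Ki}, $K_i(\psi)=K(\psi;h_i)$ and $K_i(\psi')\ge K(\psi';h_i)$. So \eqref{mainineq} implies \eqref{concl} and the assertion about strict inequalities. Lastly, the RSPRT almost surely takes groups only from points of $S$, so $E_i\tau_\psi\le K_i(\psi)/\inf_S\bar c<\infty$. $\Box$

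\subsection*{Proof of Theorem \ref{sharp}}

Suppose first that $h(a)>h(b)$ for some $a<b$. Choose $\delta\in(0,1/2)$ so small that $(a+b)\delta<1$ and $(1-2\delta)h(a)>h(b)$. On $\{1,2,3,4\}$ let
$$f_0=(\delta,\ \delta,\ 1-2\delta,\ 0),\qquad f_1=(a\delta,\ b\delta,\ 0,\ 1-(a+b)\delta).$$
The likelihood ratios of the four points are $a$, $b$, $0$ and $\infty$. Choose $0<A<a<B<b$ so that $[A,B]$ contains no point of $\{a^2,ab\}\setminus\{a\}$. The RSPRT $(\psi,\phi)$ with these bounds continues only when $z_k=a$. Under $P_0$ it stops at each stage with conditional probability at least $1-2\delta$. Hence $K(\psi;h)<\infty$.

We obtain $(\psi',\phi')$ from this test by two changes, made on disjoint events.

If the first observation is $1$, stop and reject with probability $1-2\delta$, and otherwise follow the RSPRT. This raises $\alpha$ by at most $\delta(1-2\delta)$ and does not raise $\beta$. It lowers the weighted cost by at least $\delta(1-2\delta)h(a)$.

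If the first observation is $2$, where the RSPRT rejects, take one more observation. Accept if it equals $3$, and reject otherwise. This lowers $\alpha$ by exactly $\delta(1-2\delta)$. It leaves $\beta$ unchanged, because $f_1(3)=0$. It raises the weighted cost by $\delta h(b)$.

The new test terminates under both hypotheses and satisfies \eqref{err}. Moreover,
$$K(\psi';h)-K(\psi;h)\le\delta\big(h(b)-(1-2\delta)h(a)\big)<0.$$

Suppose now that $h(z)/z$ fails to be non-increasing. Then $\tilde h(z)=zh(1/z)$ fails to be non-decreasing, so the construction above applies to $\tilde h$. Interchange the two hypotheses, and the two decisions, in that example. The RSPRT becomes an RSPRT with bounds $1/B$ and $1/A$, and the two error probabilities change places. By \eqref{cm}, the cost weighted by $\tilde h$ becomes the cost weighted by $h$. $\Box$

\medskip
For Remark \ref{noM}, use the same distributions with $a=2$, $b=3$ and $\delta=1/10$, and take $A=1/2$, $B=5/2$ and $c\equiv1$. Let every group have size $1$, except that at $z=2$ the group is empty with probability $1/2$. From $z=2$ the RSPRT then takes at least two more groups on average, under either hypothesis. The two changes above still give \eqref{err}. They lower $K_0$ by at least $\delta(2(1-2\delta)-1)=0.06$, and $K_1$ by at least $\delta(2a(1-2\delta)-b)=0.02$.

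\subsection*{Proof of Corollary \ref{div}}

Let $\psi$ be any rule that terminates under both hypotheses, and put
$$G(y)=\sum_{k\ge1}E_0s_k\min\{z_k,y\},\qquad y>0.$$
We first derive the known integral representation of $D_f$ \citep[see][]{LV}. By Taylor's formula,
$$f(z)=\int_0^1(y-z)^+f''(y)\,dy+\int_1^\infty(z-y)^+f''(y)\,dy,\qquad f'(\infty)=\int_1^\infty f''(y)\,dy.$$
Termination and \eqref{cm} give
$$\sum_kE_0s_k(y-z_k)^+=y-G(y),\qquad\sum_k\big(E_0s_k(z_k-y)^++E_1s_kI_{\{z_k=\infty\}}\big)=1-G(y).$$
By Tonelli's theorem,
\begin{equation}\label{rep}
D_f(\psi)=\int_0^\infty\big(\min\{1,y\}-G(y)\big)f''(y)\,dy.
\end{equation}

Put $\Delta(y)=\min\{1,y\}-E_0\min\{z_1,y\}$. This is non-negative because $E_0z_1\le1$. Let $d_y(z)=z\Delta(y/z)$ for $z>0$. Since the groups are i.i.d.,
$$E_0t_k\min\{z_{k-1},y\}-E_0t_k\min\{z_k,y\}=E_0t_kd_y(z_{k-1}).$$
Sum over $k$, using $t_k=s_k+t_{k+1}$ and $E_0t_k\to0$. The result is
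$$\min\{1,y\}-G(y)=\sum_{k\ge1}E_0t_kd_y(z_{k-1}).$$
Write $\omega(z)=z^2f''(z)$. Substituting into \eqref{rep} and putting $y=zx$, we obtain
$$D_f(\psi)=\sum_{k\ge1}E_0t_kh(z_{k-1}),\qquad h(z)=\int_0^\infty\omega(zx)\frac{\Delta(x)}{x^2}\,dx.$$

If $h(1)=\infty$, every rule has infinite divergence and there is nothing to prove. Otherwise $h$ is finite everywhere, since $\omega(zx)\le\max\{1,z\}\,\omega(x)$. It belongs to $\HH$, being a positive mixture of the functions $z\mapsto\omega(zx)$. So $D_f=K(\cdot\,;h)$ for $c\equiv1$, and Theorem \ref{main} applies. $\Box$

\end{document}
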